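# When Does Redundancy Help In-Context Learning? A Sharp Computational Threshold for Nonlinear Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the theory of in-context linear regression, similarity among demonstrations is a cost. We show that for nonlinear tasks it can decide whether the task is learned at all, and we locate the transition exactly. We consider Gaussian single-index tasks with generative exponent $k\ge3$, for which low-degree learners need about $d^{k/2}$ independent demonstrations. For every such link, every weak similarity kernel and every context length polynomially between $d$ and $d^{k/2}$, one explicit number $\Psi$ governs the outcome. If $\Psi>1$, a polynomial-time predictor using $O(\log d)$ rounds of linear attention reaches the noise floor. If $\Psi<1$, no predictor of degree $d^{c}$ in the features improves on one that ignores them, and only query relevance lowers the risk. The threshold depends on high moments of the pairwise similarities and combines two mechanisms with different exponents. For a non-degenerate link, close to $\sqrt d$ weakly similar pairs in an otherwise independent prompt can move the risk from trivial to optimal.

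## 1 Introduction

The demonstrations in a prompt usually resemble one another and the query. Letey et al. (2026) analyze this dependence for sequences, and Anonymous (2027) for a general similarity kernel. For linear tasks and one layer of linear attention, the latter work finds that query relevance $\mathcal Q$ lowers the risk and redundancy $\mathcal R$ among demonstrations raises it. Both effects vanish as the similarities tend to zero.

A linear task is easy to compute, so that analysis measures a statistical cost. Nonlinear tasks can be limited by computation. A single-index task in dimension $d$ is identifiable from about $d$ independent examples, but statistical-query and low-degree methods need about $d^{k/2}$, where $k$ is the generative exponent of the link (Damian et al., 2024). Between these two lengths, a prompt contains the task in a form that such learners cannot use. We ask:

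> *How much structure, and of which kind, makes a prompt usable by an efficient learner?*

Let $T_{ij}$ be the similarity of demonstrations $i\ne j$, let $\alpha=\ell/d$ for a context of length $\ell$, and put $\mathcal R_m=\ell^{-1}\sum_{i\ne j}T_{ij}^{2m}$. The redundancy of the linear theory is $\mathcal R_1$. Under weak structure, the boundary is

$$\boxed{\;\Psi:=\alpha\Big[k^2\lambda_k^4\,\mathcal R_{k-1}+c_k\,\lambda_k^{\frac{2}{k-1}}\,\mathcal I^{\frac{k-2}{k-1}}\Big]=1\;},\qquad c_k=\frac{(k-1)\,k^{1/(k-1)}}{(k-2)^{(k-2)/(k-1)}}. \tag{1}$$

Here the $\lambda_j$ are the Hermite strengths of the link, and $\mathcal I$ is a Fisher information with leading term $(k+1)\lambda_k^2\lambda_{k+1}^2\mathcal R_k$.

**Contributions.**

1. **An all-or-nothing law with the exact constant.** We give an algorithm above (1) and a prediction lower bound at polynomial degree below it. The kernel need not be stationary, homogeneous or nonnegative, and the link need not be smooth or noisy.
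2. **Separate roles for relevance and redundancy.** Redundancy determines the phase. Relevance determines the risk in the lower phase and is not needed in the upper one.
3. **Explicit thresholds on graphs.** Even links and non-degenerate links have different critical exponents. For the latter, the number of similar pairs needed can be far below $d$.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 states the law, and Section 5 applies it to graphs. Full proofs are in the appendices.

## 2 Related Work

**ICL theory.** We take the kernel model and the relevance–redundancy question from Anonymous (2027), which builds on Letey et al. (2026). Both treat linear tasks. Oko et al. (2024) and Gu et al. (2026) study single-index tasks in context with independent demonstrations.

**Dependence as a computational resource.** That dependence can help computation is known. Random walks on the hypercube make DNFs learnable (Bshouty et al., 2005) and let SGD learn juntas (Cornacchia et al., 2026). Consecutive examples there are nearly identical. Ma et al. (2021) show that a spiky design spectrum can help message passing in phase retrieval, with proportionally many samples. Our question is the least dependence that suffices. It requires vanishing similarities and a lower bound that allows the learner to exploit them.

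**Computational thresholds.** Damian et al. (2024) determine the exponent $k/2$ for independent samples. Theorem 1 gives the boundary, including its constant, throughout the gap they identified. Its two mechanisms have precedents in spectral initialization (Mondelli and Montanari, 2019) and in tensor PCA with side information (Montanari and Richard, 2014).

Our lower bound starts from the cumulant method of Schramm and Wein (2022). Sharp low-degree estimation bounds are known for planted matrix and graph models (Sohn and Wein, 2025; Li, 2026; Fu et al., 2026). The new difficulties here are that the signal is not additive and that its coordinates are dependent given the labels. Our algorithm is a form of approximate message passing, analyzed by Gaussian conditioning (Bolthausen, 2014).

## 3 Setup

A prompt consists of a context $C=\{1,\dots,\ell\}$ and a query $q$. Its feature matrix is $\mathsf X=S^{1/2}Z$, where $S$ is PSD with unit diagonal and $Z\in\mathbb R^{(\ell+1)\times d}$ is standard Gaussian. The task $w$ is a uniform unit vector, and $h=\mathsf Xw\sim\mathcal N(0,S)$. Given $h$, labels are drawn independently from a fixed link, $y_i\sim P(\cdot\mid h_i)$.

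We assume that $\mathbb Ey^2<\infty$ and that $\sigma(h)=\mathbb E[y\mid h]$ is bounded and almost everywhere continuous. The learner knows $S$ and the link, sees $(\mathsf X,y_C)$, and predicts $y_q$ under squared loss. No predictor has risk below $\rho=\mathbb E\operatorname{Var}(y\mid h)$.

**The link.** Let $H_j$ be the orthonormal Hermite polynomials. For a single example, put $\zeta_j(y)=\mathbb E[H_j(h)\mid y]$ and $\lambda_j^2=\mathbb E\zeta_j^2$. The generative exponent $k$ is the least $j\ge1$ with $\lambda_j>0$, and we assume $3\le k<\infty$.

A link is *even* if $P(\cdot\mid h)=P(\cdot\mid-h)$, and *non-degenerate* if $\lambda_{k+1}>0$. The link $y=h^2e^{-h^2}$ is even with $k=4$ (Damian et al., 2024). Binary labels give non-degenerate links for every $k$: take $\sigma$ small, orthogonal to $H_0,\dots,H_{k-1}$ but to neither $H_k$ nor $H_{k+1}$.

**Weak structure.** Write $K=S[C,C]=I+T$ and $s_q=S[C,q]$. We let $d\to\infty$ and assume, for a fixed $\epsilon\in(0,1/4)$,

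$$d^{1+\epsilon}\le\ell\le d^{k/2-\epsilon},\qquad \max_i\sum_j|T_{ij}|\le\tau:=d^{-\epsilon},\qquad \|s_q\|_1\le d^{o(1)},\quad\|s_q\|_2\le1. \tag{2}$$

The query may therefore be strongly similar to some demonstrations.

**Three summaries.** Besides the moments $\mathcal R_m$, we use

$$\mathcal I=\frac1\ell\,\mathbb E\big\|\mathbb E[K^{-1}h_C\mid y_C]\big\|^2,\qquad \mathcal G(s_q)=\operatorname{Var}\big(\mathbb E[y_q\mid y_C]\big)\Big|_{K=I}.$$

The first measures what the labels reveal about the indices $h_i$. The second is the gain from relevance alone, and $\mathcal G(0)=0$.

**Low-degree predictors.** Let $\mathcal L_D(S)$ be the least risk of a polynomial of degree at most $D$ in $\mathsf X$ whose coefficients are arbitrary functions of $y_C$ and $S$. A linear-attention layer is cubic in its tokens. The class thus contains linear-attention networks of depth at most $\log_3D$, with any width and any encoding of the labels.

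## 4 The Threshold Law

**Theorem 1 (Sharp threshold).** *Assume (2) and fix $\delta\in(0,1)$.*

*(i) If $\Psi\ge1+\delta$, there is a polynomial-time predictor with risk $\rho+o(1)$. It accesses the features only through $O(\log d)$ rounds of products $g\mapsto\mathsf X\mathsf X^\top g$.*

*(ii) If $\Psi\le1-\delta$, then for every $0\le D\le d^{\epsilon/(5k^2)}$,*

$$\mathcal L_D(S)=\operatorname{Var}(y)-\mathcal G(s_q)+o(1).$$

Running time counts arithmetic operations and evaluations of $\sigma$ and finitely many $\zeta_j$.

**Proposition 1 (The threshold in similarities).** *Under (2),*

$$\sqrt{\ell\mathcal I}=\big(\sqrt{k+1}\,\lambda_k\lambda_{k+1}+o(1)\big)\sqrt{\ell\mathcal R_k}+o(1). \tag{3}$$

*For an even link, $\Psi=k^2\lambda_k^4\,\alpha\mathcal R_{k-1}$. For a non-degenerate link,*

$$\Psi=(1+o(1))\,c_k\lambda_k^2\,\alpha\big[(k+1)\lambda_{k+1}^2\mathcal R_k\big]^{\frac{k-2}{k-1}}+o(1).$$

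Proposition 1 is proved in Appendix B, and Theorem 1 in Appendices C and D.

**Reading the law.** Put

$$\theta_1=\alpha\mathcal I,\quad\theta_2=k^2\lambda_k^4\alpha\mathcal R_{k-1},\quad\theta_k=k\lambda_k^2\alpha,\qquad \mathcal F(z)=\theta_1+\theta_2z+\theta_kz^{k-1}.$$

Then $\Psi=\inf_{z>0}\mathcal F(z)/z$. One round of attention turns a small squared correlation $z$ with the task into about $\mathcal F(z)$.

Independent demonstrations supply only the last term, which is useless near zero. Similar pairs supply the other two. Their labels jointly reveal a little about each index, which gives the starting correlation $\theta_1$. They also reveal a little about $h_ih_j$, which gives the gain $\theta_2$. The iteration escapes when $\mathcal F$ stays above the diagonal.

For the lower bound, we average the predictor over rotations. It becomes a function of $ZZ^\top$, in which the signal is additive. The resulting cumulants are sums over connected diagrams. Removing one edge at a time from these diagrams reproduces $\mathcal F$, so any point with $\mathcal F(z)<z$ controls all of them.

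## 5 Graph Prompts and Phase Transitions

Let $K=I+tA_G$, where $A_G$ is the adjacency matrix of a graph with mean degree $\bar d_{\rm in}$ and maximum degree at most $\tau/t$. Then $\mathcal R_m=t^{2m}\bar d_{\rm in}$. The following statements follow by substitution.

**Corollary 1 (Graphs).** *Within (2), the transition occurs at $\alpha=(1+o(1))\alpha_c$, where*

$$\alpha_c^{-1}=\begin{cases}k^2\lambda_k^4\,t^{2k-2}\,\bar d_{\rm in}&\text{for an even link},\\[2pt] c_k\lambda_k^2\big[(k+1)\lambda_{k+1}^2\,t^{2k}\,\bar d_{\rm in}\big]^{\frac{k-2}{k-1}}&\text{for a non-degenerate link}.\end{cases}$$

In the sparse block model of Anonymous (2027), with context composition $s$, one has $\bar d_{\rm in}=a+bs^2+o(1)$ with high probability. The quadratic term that penalizes homophily for linear tasks now shortens the context required.

**Corollary 2 (Few pairs suffice).** *Let $\ell=d^{k/2-\epsilon}$ with $\epsilon$ small. Suppose the context is independent except for $n$ disjoint pairs of similarity $d^{-\epsilon}$. The critical $n$ has order $d^{1/2+2k\epsilon+\epsilon/(k-2)}$ for a non-degenerate link, and order $d^{1+(2k-2)\epsilon}$ for an even link.*

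In the first case the pairs give only a vanishing correlation with the task, which the independent demonstrations then amplify.

**Remark 1 (The linear summaries are not sufficient).** With an independent query, a perfect matching of weight $t$ and a cycle of weight $t/\sqrt2$ have the same summaries $(\mathcal R,\mathcal Q,\mathcal M)$ in the linear theory. For both classes of links, their values of $\Psi$ differ by a factor $2^{k-2}$. One prompt can therefore reach the noise floor while the other gives trivial low-degree risk.

## 6 Discussion

For these tasks, weak structure does not trade relevance against redundancy at a fixed rate. Below the threshold, redundancy has no effect on the limiting risk. Above it, the task is learned whatever the relevance of the query. A selection rule that removes similar demonstrations can thus move a prompt into the hard phase.

**Scope.** Part (ii) is unconditional for low-degree predictors. It is evidence of hardness for other efficient algorithms, not a proof. The predictor in part (i) also uses normalization, clipping and a stopping rule, and we do not show that training finds it. It is given $S$. For graph prompts with known $t\ge d^{-1/3}$, thresholding $x_i^\top x_j/d$ at $t/2$ recovers $K$ with high probability. Kernels with large absolute row sums and the window $\Psi=1+o(1)$ remain open.

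## A Moments Under Weak Dependence

We write $a\lessapprox b$ for $|a|\le d^{o(1)}b$, and $\tilde O$ hides powers of $\log d$. Constants may depend on the link, $\epsilon$ and $\delta$. The norm $\|\cdot\|$ is Euclidean, also for matrices and tensors. Vectors are indexed by $C$ unless the query is mentioned. Put $\Sigma_p=\sum_{i,j}|T_{ij}|^p$, so that $\Sigma_{2m}=\ell\mathcal R_m$. Each $\zeta_j(y)$ has all moments, by Jensen's inequality.

Let $\Gamma_1,\dots,\Gamma_t$ be independent copies of $h$, independent of $(h,y)$. Call $(y_i,h_i,\Gamma_{1i},\dots,\Gamma_{ti})$ *token $i$*.

**Lemma 1.**

*(a) A function of token $i$ has absolute correlation at most $2\tau$ with any function of the other context tokens. Centered functions $f_i$ of token $i$ satisfy $\mathbb E(\sum f_i)^2=(1\pm\tau)\sum\mathbb Ef_i^2$.*

*(b) Let $F$ be a square-integrable function of the pairs $(h_i,y_i)$. There are resamplings $F^{(i)}$, each changing only pair $i$, such that for any $F_i$ not involving pair $i$,*

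$$\operatorname{Var}F\le2\sum_i\mathbb E(F-F^{(i)})_+^2\le2\sum_i\mathbb E(F-F_i)^2.$$

*(c) Centered functions $f_i(h_i,y_i)$ satisfy $\|\sum f_i\|_{L^4}^2=O(\sum\|f_i\|_{L^4}^2)$.*

*Proof.* (a) By Gebelein's inequality, the maximal correlation of two jointly Gaussian vectors is their largest canonical correlation. This is at most $\tau/\sqrt{1-\tau}$ for one token against the rest, and is $|T_{ij}|$ for two tokens. Conditionally independent labels do not increase it. For the second claim, sum the covariances using (2).

(b) As in Bauerschmidt and Bodineau (2019), write $h=\sqrt{1-\tau}\,g+h'$, with $g$ standard Gaussian and $h'\sim\mathcal N(0,T+\tau I)$ independent. Given $h'$ the pairs are independent, and we resample under this conditional law. Efron–Stein bounds $\mathbb E\operatorname{Var}(F\mid h')$ by $\sum_i\mathbb E(F-F^{(i)})_+^2$.

Also $\partial_i\mathbb E[F\mid h']=\operatorname{Cov}(F,g_i\mid h')/\sqrt{1-\tau}$. The Gaussian Poincaré inequality therefore bounds $\operatorname{Var}\mathbb E[F\mid h']$ by $2\tau/(1-\tau)$ times the same sum. Each summand is an expected conditional variance, which gives the second inequality.

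(c) Let $s=\sum f_i$ and $b^2=\sum\|f_i\|_{L^4}^2$. Part (b) with $F=s^2$ and $F_i=(s-f_i)^2$ gives $\|s\|_{L^4}^4=O(b^4+b^2\|s\|_{L^4}^2)$. ∎

Define $n_1=\sqrt{d\theta_1}$, $n_2=\sqrt{d\theta_2}$ and

$$A^0_{ij}=kT_{ij}^{k-1}\zeta_k(y_i)\zeta_k(y_j),\qquad A=A^0-\ell^{-1}\operatorname{tr}(A^0K)\,I.$$

**Lemma 2.** *We have $\operatorname{tr}(AK)=0$ and $\mathbb E\|A\|^2+\mathbb E\|Ah\|^2=O(n_2^2)$. Each of $\|A^0\|^2$, $\|A\|^2$ and $h^\top Ah$ equals $n_2^2+O_P(\tau n_2^2+n_2)$.*

*Proof.* The conditional means of $\zeta_k(y_i)$ and $h_i\zeta_k(y_i)$ given $h_i$ have lowest Hermite terms $\lambda_k^2H_k$ and $\sqrt k\lambda_k^2H_{k-1}$. Since $\mathbb EH_a(h_i)H_b(h_j)=\mathbf 1_{a=b}T_{ij}^a$ for $i\neq j$, we get $\mathbb Eh^\top A^0h=(1+O(\tau))n_2^2$ and $\mathbb E\operatorname{tr}(A^0K)=O(\tau n_2^2)$. Lemma 1(a) gives $\mathbb E\|A^0\|^2=(1+O(\tau))n_2^2$.

Each of these three sums has variance $O(n_2^2)$, by Lemma 1(b,c) with $F_i$ omitting the terms that contain $i$. Lemma 1(c) also gives $\mathbb E\|A^0h\|^2=O(n_2^2)$. The claims for $A$ follow from these bounds and $|\operatorname{tr}(A^0K)|=|\langle A^0,T\rangle|\le\tau\sqrt\ell\,\|A^0\|$. ∎

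## B Label Cumulants and Proof of Proposition 1

Let $\nu_y$ be the law of $h$ given $y$ for a single example. If the indices are drawn from $\mathcal N(\eta,K)$, the density of the labels relative to independent labels is

$$\Phi(\eta)=\int\frac{\mathcal N(h;\eta,K)}{\mathcal N(h;0,I)}\prod_i\nu_{y_i}(dh_i).$$

Put $\kappa_j=\nabla^j\log\Phi(0)$. In particular,

$$\kappa_1=\mathbb E[K^{-1}h\mid y],\qquad\kappa_2=\operatorname{Cov}(K^{-1}h\mid y)-K^{-1},\qquad\mathbb E\|\kappa_1\|^2=n_1^2. \tag{4}$$

For a symmetric tensor, let $r_i(\kappa)=\sum_{i_2,\dots,i_j}|\kappa(i,i_2,\dots,i_j)|$ and $[\kappa]^2=\sum_ir_i(\kappa)^2\ge\|\kappa\|^2$.

Let $\mathcal E$ be the event that $\int e^{h^2/4}d\nu_{y_i}\le e^{\log^2d}$ for all $i$. By Markov's inequality, $\mathcal E^c$ has probability smaller than every power of $1/d$. On $\mathcal E$, we have $\max_i|\zeta_j(y_i)|=\tilde O(1)$ for each fixed $j$.

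A *diagram* $G$ is a connected loopless multigraph on a subset of $C$, with edge multiplicities $m_{ij}$ and with $a_i\ge0$ legs at vertex $i$. It has at least one edge or leg. Degrees count edges and legs. Write $T^G=\prod_{i<j}T_{ij}^{m_{ij}}$, let $e(G)$ be the number of edges, and put

$$w_G=\prod_{i<j}\frac1{m_{ij}!}\prod_{i\in G}\frac{\sqrt{\deg(i)!}}{a_i!}\,\zeta_{\deg(i)}(y_i).$$

**Lemma 3 (Cluster expansion).** *On $\mathcal E$, for large $d$ and $\eta$ near zero, $\log\Phi(\eta)=\sum_Gv_GT^G\eta^a$. The coefficient $v_G$ is a polynomial in the $\zeta_j(y_i)$, $i\in G$, determined by the shape of $G$. It vanishes if some degree is below $k$, and equals $w_G$ if all degrees are below $2k$. With $B=3\log d$ and an absolute constant $c>0$,*

$$\sum_{G\ni i}|v_GT^G|\Big(\frac c{B^2\tau}\Big)^{e(G)}\Big(\frac cB\Big)^{|a|}\le1\qquad\text{for every }i. \tag{5}$$

*Proof.* Take independent $\omega_i=h_i+\sqrt{-1}\,g_i$, with $h_i\sim\nu_{y_i}$ and $g_i$ standard Gaussian. Diagonalizing $T$ and integrating over $g$ gives

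$$\Phi(\eta)=\mathbb E\exp\big(\tfrac12\omega^\top T\omega+\eta^\top\omega\big),\qquad\mathbb E\omega_i^j=\sqrt{j!}\,\zeta_j(y_i).$$

On $\mathcal E$, the variables $x_i=|\omega_i|/B$ satisfy $\mathbb Ee^{x_i^2}\le2$. The exponential series thus converges absolutely. It expresses $\Phi$ as the sum, over families of vertex-disjoint diagrams, of the product of their weights $w_GT^G\eta^a$.

We use the following form of the Kotecký–Preiss (1986) theorem; see Friedli and Velenik (2017, Theorem 5.4). Suppose that for each vertex $i$,

$$\sum_{G\ni i}|\mathrm{weight}(G)|\,e^{|V(G)|}\le1.$$

Then the logarithm of the sum over disjoint families is a sum of products of weights, over tuples of diagrams with connected intersection graph. Each coefficient depends only on that graph and is $1$ for a single diagram. The absolute sum over tuples covering $i$ is at most $1$.

We check the hypothesis with $|T|$ inflated to $c|T|/(B^2\tau)$ and $|\eta_i|=c/B$. Put $J=c|T|/\tau$, whose row sums are at most $c$. One-vertex diagrams contribute at most $e\,\mathbb E(e^{cx_i}-1)=O(c)$.

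Every diagram on a set $U$ of $v\ge2$ vertices contains a spanning tree. Using $e^x-1\le xe^x$ on the tree edges, the total absolute weight on $U$ is at most

$$\sum_{\text{trees on }U}\mathbb E\prod_{ab\in\text{tree}}J_{ab}x_ax_b\prod_{a\in U}e^{cx_a^2/2+cx_a}.$$

A vertex of tree degree $n$ contributes at most $c_0(n-1)!$ with $c_0$ absolute, since $x^{n-1}\le(n-1)!e^x$. There are $(v-2)!/\prod(n_a-1)!$ labelled trees with degrees $(n_a)$, and at most $4^v$ degree sequences. Summing over $U\ni i$ of size $v$ therefore gives at most $c^{v-1}(4c_0)^v$. The hypothesis holds for small $c$.

Finally, group tuples by their superposition $G$. Diagrams of nonzero weight have all degrees at least $k$, so a vertex shared by two of them has degree at least $2k$. All the claims follow. ∎

By (5), on $\mathcal E$,

$$\max_ir_i(\kappa_j)\le j!\,(B/c)^j\qquad\text{for all }j\ge1. \tag{6}$$

For fixed $j$ and $M$, diagrams with at least $M$ edges contribute $\tilde O(\tau^M)$ to each $r_i(\kappa_j)$. Fix $M=\lceil k/\epsilon\rceil$. Dropping those diagrams changes $\kappa_j$ by $o(1)$ in the norm $[\cdot]$.

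Let $\hat\kappa$ be this truncation of $\kappa_1$, which is computable in polynomial time. Both vectors have polynomially bounded fourth moments, so $\mathbb E\|\hat\kappa-\kappa_1\|^2=o(1)$.

**Lemma 4 (Low-order cumulants).** *We have $\|\kappa_1\|=n_1+O_P(1)$. Let $\kappa^\circ$ be the diagonal $k$-tensor with entries $\sqrt{k!}\,\zeta_k(y_i)$. On $\mathcal E$,*

$$\|\kappa_2-A^0\|^2\lessapprox\tau\Sigma_{2k-2}+1,\qquad[\kappa_j-\mathbf 1_{j=k}\kappa^\circ]^2\lessapprox\tau\Sigma_{2k-1-j}+1\quad(2\le j\le k).$$

*Proof.* For a connected loopless multigraph with $v\ge2$ vertices and $e$ edges,

$$\sum_{\text{maps of its vertices to }C}\ \prod_{\text{edges}}|T_{ij}|\le e\,\tau^{v-2}\,\Sigma_{e-v+2}. \tag{7}$$

To see this, charge each map to an edge of largest weight and extend that edge to a spanning tree. Bound the $e-v+1$ edges outside the tree by the largest weight. Then sum out the other tree edges from the leaves.

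Consider a shape with $v\ge2$ vertices, $e$ edges and $j$ legs. Nonzero terms have $2e\ge kv-j$. Apply (7) to two copies glued at a vertex carrying a leg. The contribution of this shape to $\kappa_j$ satisfies

$$[\,\cdot\,]^2\lessapprox\tau\Sigma_p,\qquad p=2e-2v+3\ge(k-2)v-j+3. \tag{8}$$

Thus $p\ge2k-1-j$. The only nonzero one-vertex term with $j\le k$ is $\kappa^\circ$. This proves the second bound. For $j=2$, we have $p\ge2k-2$ unless $v=2$ and $e=k-1$. That shape gives exactly $A^0$, which proves the first.

For $\kappa_1$, clip the $\zeta_j$ in $\hat\kappa$ at their bounds on $\mathcal E$. This changes $\hat\kappa$ by $o(1)$ in $L^2$. Changing $y_l$ now moves coordinate $i$ by at most $\Delta_{il}=\tilde O(1)\sum_{G\ni i,l}|T^G|$, summed over the retained diagrams. The symmetric matrix $\Delta$ has row sums $\tilde O(\tau)$. By convexity, the norm $F$ of the clipped vector satisfies $\sum_l(F-F^{(l)})_+^2\le\|\Delta\|_{\rm op}^2\le1$. Lemma 1(b) gives $\operatorname{Var}F\le2$, and (4) finishes the proof. ∎

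**Proof of Proposition 1.** The shape with $v=2$ and $e=k$ contributes

$$\sqrt{k+1}\,\zeta_{k+1}(y_i)\sum_jT_{ij}^k\zeta_k(y_j)$$

to $\hat\kappa_i$. By Lemma 1(a,c), the expected squared norm of this vector is $((k+1)\lambda_k^2\lambda_{k+1}^2+O(\tau))\Sigma_{2k}$.

The bound (8) also holds in expectation, since the coefficients have bounded moments. It gives $p\ge2k$ for every other one-leg shape, except when $k=v=3$ and $e=4$. That shape contributes a constant times

$$\zeta_3(y_i)\sum_aT_{ia}\zeta_3(y_a)\sum_bT_{ib}T_{ab}^2\zeta_3(y_b).$$

Apply Cauchy–Schwarz in $a$, Lemma 1(c) in $b$, and then (7). The expected squared norm is $O(\tau\sum_{i,a,b}|T_{ia}|T_{ib}^2T_{ab}^4)=O(\tau^2\Sigma_6)$. This proves (3).

For an even link, $\kappa_1=0$ by symmetry. For a non-degenerate link, Hölder's inequality gives $\mathcal R_{k-1}\le\mathcal R_1^{1/(k-1)}\mathcal R_k^{(k-2)/(k-1)}$ with $\mathcal R_1\le\tau^2$, so the first term of (1) is negligible. The additive error in (3) changes $\Psi$ by $o(1)$, because $\alpha\le d^{k-2}$. ∎

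## C Proof of Theorem 1(ii)

We may take $D=\lfloor d^{\epsilon/(5k^2)}\rfloor$. Write $y=y_C$ and $d'=d-1$.

### C.1 Reduction to a Hermite target

Fix $r$ and let $\psi=\sqrt{r!}\,H_r(h_q)$. We show that on a label event of probability $1-o(1)$, uniformly over polynomials $f$ of degree at most $D$,

$$\operatorname{Cov}(f,\psi\mid y)^2\le o(1)\operatorname{Var}(f\mid y). \tag{9}$$

This implies $\mathcal L_D=\mathcal L_0+o(1)$. Indeed, $f_0=f-\mathbb E[f\mid y]$ satisfies

$$\mathbb E(y_q-f)^2\ge\mathcal L_0+\mathbb Ef_0^2-2\,\mathbb Ef_0\sigma(h_q).$$

Approximate $\sigma$ by a fixed polynomial in Gaussian $L^2$. Use (9) on the good event and Cauchy–Schwarz elsewhere. This gives $|\mathbb Ef_0\sigma(h_q)|\le o(1)\|f_0\|_{L^2}$.

### C.2 A cumulant bound through the Gram matrix

Write $Z=[Z',u]\,O$. Here $u=Zw$, the matrix $Z'$ is standard Gaussian with $d'$ columns, and $O$ is Haar orthogonal. The objects $Z'$, $O$ and $(u,y)$ are independent. Averaging $f$ over $O$ preserves the covariance in (9) and cannot increase the variance. We may thus assume that $f$ is a polynomial in $Z$ invariant under right rotations and reflections.

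For a polynomial $g$, let $\tilde g(x)=\mathbb Eg(x+\gamma)$ with $\gamma$ standard Gaussian. This map sends monic Hermite polynomials to monomials. Since $\tilde f$ is invariant, the first fundamental theorem for the orthogonal group gives $\tilde f(Z)=p(ZZ^\top)$ with $\deg p\le D/2$.

Define linear functionals on polynomials in $\nu\in\mathbb R^{\ell+1}$ by $\mathsf E[\tilde g]=\mathbb E[g(u)\mid y]$ and $\mathsf E_\psi[\tilde g]=\mathbb E[\psi g(u)\mid y]$. With $\eta=S^{1/2}\vartheta$, a Gaussian change of mean gives

$$\mathsf E\,e^{\vartheta^\top\nu}=\frac{\Phi(\eta_C)}{\Phi(0)},\qquad\mathsf E_\psi e^{\vartheta^\top\nu}=\varrho(\eta)\frac{\Phi(\eta_C)}{\Phi(0)},\qquad\varrho=\frac{(\eta_q+s_q^\top\nabla)^r\Phi}{\Phi}.$$

For the second identity, first replace $\psi$ by $e^{ah_q-a^2/2}$. The left side is then $e^{a\eta_q}\Phi(\eta_C+as_q)/\Phi(0)$, and we expand in $a$.

Let $\varrho_j=\nabla^j\varrho(0)$, and extend $\kappa_j$ by zero at the query. For a partition $\pi$ of $\{*\}\cup[n]$, form a tensor product with $\varrho_{|b|-1}$ on the block $b$ containing $*$ and $\kappa_{|b|}$ on each other block $b$. Apply $S^{1/2}$ in every slot, and call the result $\kappa_\pi$. Then $\mathsf E_\psi\nu^{\otimes n}=\sum_\pi\kappa_\pi$. Likewise, $\mathsf E\nu^{\otimes n}$ is the sum over partitions of $[n]$.

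Let $\mathfrak p$ be the pairing $\{1,2\},\{3,4\},\dots$ of $[2m]$. Let $\mathsf K_m$ be the sum of $\kappa_\pi$ over partitions of $\{*\}\cup[2m]$ that are connected once $\mathfrak p$ is added. Separating the component of $*$ gives the formal identity

$$\mathsf E_\psi e^{\nu^\top Y\nu}=\Big(\sum_m\frac{\langle\mathsf K_m,Y^{\otimes m}\rangle}{m!}\Big)\,\mathsf E\,e^{\nu^\top Y\nu}. \tag{10}$$

Write $P(Y)=\mathsf E\,p(Y+\nu\nu^\top)=\sum_m\langle P_m,Y^{\otimes m}\rangle$, with $P_m$ invariant under the $2^mm!$ symmetries of $\mathfrak p$. In (10), replace $Y$ by differentiation and apply both sides to $p$ at zero. We obtain

$$\mathbb E[f\psi\mid y]=\mathsf E_\psi\,p(\nu\nu^\top)=\sum_m\langle\mathsf K_m,P_m\rangle.$$

The term $m=0$ is the product of the conditional means.

Following Schramm and Wein, we bound the variance below by that of $F(Z')=\mathbb E[f\mid Z',y]$. Since $\tilde F(Z')=P(Z'Z'^\top)$, the degree-$2m$ Hermite component of $F$ has squared norm

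$$\sum_{\varsigma\in\mathfrak S_{2m}}\langle P_m,\varsigma P_m\rangle\,d'^{\,\mathrm{loops}(\mathfrak p,\varsigma\mathfrak p)}.$$

Here "loops" counts the cycles in the union of two pairings. The sum of $d'^{\,\rm loops}$ over all second pairings is $d'(d'+2)\cdots(d'+2m-2)\le d'^me^{m^2/d'}$. The pairing $\mathfrak p$ itself contributes $d'^m$. As $D^2=o(d)$, the squared norm is at least $\frac12(2d')^mm!\,\|P_m\|^2$. Cauchy–Schwarz now gives

$$\operatorname{Cov}(f,\psi\mid y)^2\le2\operatorname{Var}(f\mid y)\sum_{1\le m\le D/2}\frac{\|\mathsf K_m\|^2}{(2d')^m\,m!}. \tag{11}$$

### C.3 Block weights

Let $W_j=\sum|\langle\kappa_\pi,\kappa_{\pi'}\rangle|$, summed over pairs of partitions of $[j]$ whose join is a single block. Define $W_j^*$ in the same way for $\{*\}\cup[j]$. Inner products factor over the blocks of the join. Hence

$$\|\mathsf K_m\|^2\le\sum_{\varpi}W^*_{|b_*|-1}\prod_{b\ne b_*}W_{|b|}, \tag{12}$$

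where $\varpi$ ranges over partitions connected by $\mathfrak p$, and $b_*$ is the block of $*$.

Choose $z'$ with $\mathcal F(z')/z'\le1-2\delta/3$, and put $z=\max\{z',(\delta/(3\theta_k))^{1/(k-2)}\}$. Then

$$\mathcal F(z)/z\le1-\delta/3,\qquad z\asymp\alpha^{-1/(k-2)}.$$

By (2), $z=O(d^{-\epsilon/(k-2)})$ and $1/(dz^2)=O(d^{-2\epsilon/(k-2)})$.

**Lemma 5.** *There is $\Lambda=d^{o(1)}$ such that, with probability $1-o(1)$ over $y$, $W_j^*\le(\Lambda j)^{4j}$ for all $j\ge1$, and*

$$\frac1{d'}\sum_{j=1}^D\frac{W_j}{(j-1)!}\,z^{j-2}\le\frac{\mathcal F(z)}z+o(1). \tag{13}$$

*Proof.* Work on $\mathcal E$, and let $\Lambda=d^{o(1)}$ increase as needed.

**Large blocks.** The function $\varrho$ is a fixed polynomial of degree at most $r$ in $\eta_q$ and the $(s_q^\top\nabla)^a\log\Phi$, $1\le a\le r$. By (2), (6) and the product rule, the entries of $\varrho_j$ have absolute sum at most $j!\Lambda^{j+1}$.

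View $\langle\kappa_\pi,\kappa_{\pi'}\rangle$ as a network. Its nodes are the tensors, and each of its $j$ edges carries $S$. The entries of $S$ are at most $1$ in absolute value, and its absolute row sums are at most $\Lambda$.

For $W_j$, choose a spanning tree and bound the other edges by $1$. Sum from the leaves using (6). The last tensor leaves one free index, which costs a factor $\ell$. For $W_j^*$, use a spanning forest rooted at the two $\varrho$ tensors, so that this factor does not arise. There are at most $(2j)^{2j}$ pairs of partitions. Therefore

$$W_j\le\ell(\Lambda j)^{4j},\qquad W_j^*\le(\Lambda j)^{4j}.$$

For $j>k$ we have $j\le(k+1)(j-k)$. These terms contribute to (13) at most

$$2\alpha z^{k-2}\sum_{j>k}\big((\Lambda D)^{4(k+1)}z\big)^{j-k}=o(1),$$

since $4(k+1)(k-2)<5k^2$.

**Small blocks.** For $3\le j\le k$, split the entries of $T$ according to whether their squares exceed $z$. This gives

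$$z^{j-2}\Sigma_{2k-1-j}\le\Sigma_{2k-2}+\ell z^{k-2}=O(d). \tag{14}$$

The term of $W_j$ in which both partitions have one block is at most $(1+\tau)^j\|\kappa_j\|^2$. By Lemma 1(a), $\|\kappa^\circ\|^2=(1+o(1))k!\lambda_k^2\ell$ with probability $1-o(1)$. Lemmas 2 and 4 and (14) now evaluate the contributions of these terms to (13). Up to $o(1)$, they are at most $\theta_1/z$ for $j=1$, $\theta_2$ for $j=2$, zero for $2<j<k$, and $\theta_kz^{k-2}$ for $j=k$. These add up to $\mathcal F(z)/z$.

For $j=2$, the remaining terms equal $|\kappa_1^\top K\kappa_2K\kappa_1|\lessapprox\|\kappa_1\|^2\lessapprox dz$, which is $o(d)$.

For $3\le j\le k$, each remaining network has adjacent tensors $\kappa_a,\kappa_b$ with $a\le j$ and $b<j$. Choose a spanning tree containing an edge between them, and sum out all other tensors. The network is $\lessapprox[\kappa_a][\kappa_b]$. By Lemma 4 and (14),

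$$z^{j-2}[\kappa_a]^2\lessapprox d,\qquad z^{j-2}[\kappa_b]^2\lessapprox(\tau+z)d.$$

These terms therefore contribute $o(1)$ to (13). ∎

### C.4 Summing the connected diagrams

Consider a pairing of $[2m]$ together with a partition of $\{j+1,\dots,2m\}$. Call $1,\dots,j$ *external*, and require every connected component to contain an external element. Let $\mathsf N_{j,m}$ be the sum of $\prod_bW_{|b|}$ over these structures, divided by $d'^m(2m-j)!$. Thus $\mathsf N_{0,m}=\mathbf 1_{m=0}$. Set $\mathsf N_{j,m}=0$ unless $0\le j\le2m$.

Average (12) over the $(2m)!/(2^mm!)$ choices of $\mathfrak p$. The sum in (11) is then at most

$$\sum_{j=1}^D\frac{W_j^*}{j!}\sum_{m\le D/2}\mathsf N_{j,m}. \tag{15}$$

For $j\ge1$, delete element $1$ and its partner. Either the partner is external, or it lies in a block of some size $a$. In the second case, declare the other $a-1$ elements of that block external. Counting the choices gives

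$$\mathsf N_{j,m}=\frac1{d'}\Big[(j-1)\,\mathsf N_{j-2,m-1}+\sum_{a\ge1}\frac{W_a}{(a-1)!}\,\mathsf N_{j+a-2,m-1}\Big].$$

We claim that $\sum_{m\le n}\mathsf N_{j,m}\le z^j$ for all $j$ and all $n\le D/2$. This is clear for $n=0$, for $j=0$ and for $j>D$. Otherwise, induction on $n$ and (13) bound the sum by

$$z^j\Big(\frac D{d'z^2}+1-\frac\delta3+o(1)\Big)\le z^j.$$

Hence (15) is at most $\sum_{j\ge1}((\Lambda D)^4z)^j=o(1)$. This proves (9).

### C.5 The risk of the label-only predictor

It remains to show that $\operatorname{Var}\mathbb E[y_q\mid y]=\mathcal G(s_q)+o(1)$. Conditional expectation is an $L^2$ contraction, so we may again take $\sigma$ to be a polynomial.

We have $\mathbb E[\psi\mid y]=\varrho(0)$. By (5), deleting every diagram that has an edge changes this by $\lessapprox\tau$ on $\mathcal E$. What remains is its value at $T=0$, namely $\mathbb E_\omega(s_q^\top\omega)^r$.

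That value is a combination of products of at most $r$ factors $\zeta_j(y_i)$, with total absolute coefficient $d^{o(1)}$. By Lemma 1(a), the mean of any product of boundedly many such factors is within $O(\tau)$ of its mean under independence. The event $\mathcal E^c$ contributes $o(1)$. The two variances therefore differ by $o(1)$. ∎

## D Proof of Theorem 1(i)

For $g\in\mathbb R^C$, extended by zero at the query, let $|g|^2=g^\top Kg=(1\pm\tau)\|g\|^2$ and

$$\operatorname{Att}(g)=\frac{\mathsf X\mathsf X^\top g-dSg}{\|\mathsf X^\top g\|}.$$

### D.1 Adaptive attention

**Lemma 6.** *Let each $g_t\ne0$ be a function of $(h,y)$ and the earlier products $\mathsf X\mathsf X^\top g_r$. There are independent $\Gamma_r\sim\mathcal N(0,S)$, independent of $(h,y)$, with the following property. Put*

$$\Omega_t=|g_t|^{-1}\Big(\sum_{r<t}\langle\Gamma_r,g_t\rangle^2\Big)^{1/2}.$$

*For $1\le L\le\log d$, with probability $1-O(1/L)$, every $t\le\log^2d$ with $\Omega_t\le d^{1/4}$ satisfies*

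$$\xi_t:=\operatorname{Att}(g_t)=\mu_th+\sum_{r\le t}c_{tr}\Gamma_r+e_t,\qquad\mu_t^2+\|c_t\|^2=1,$$

$$\frac{\mu_t}{\sqrt{1-\mu_t^2}}=(1+o(1))\frac{\langle h,g_t\rangle}{\sqrt d\,|g_t|},\qquad\frac{\|\mathsf X^\top g_t\|^2}{d\,|g_t|^2}=\frac{1+O(d^{-1/4})}{1-\mu_t^2}.$$

*The decomposition includes the query coordinate. Both $|e_{t,q}|$ and the norm $\|e_t\|$ over the context are at most $(1+o(1))\sqrt{1-\mu_t^2}\,(\Omega_t+3Lt^2)$.*

*Proof.* Condition on $(u,y)$ and use $ZZ^\top=uu^\top+Z'Z'^\top$. Let $a_1,a_2,\dots$ orthonormalize the vectors $\tilde g_t=S^{1/2}g_t$, taking any new direction in case of linear dependence. Let $\Pi_t$ project onto their first $t$ elements.

Let $\chi_tv_t$, with $\|v_t\|=1$, be the part of $Z'^\top a_t$ orthogonal to $v_1,\dots,v_{t-1}$. Reveal $Z'^\top a_t$ and then $U_t=Z'v_t$. At each stage, $Z'$ remains standard Gaussian on the orthogonal complements of the revealed directions. Thus $\chi_t$ has the chi distribution with $d-t$ degrees of freedom, and

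$$U_t=\chi_ta_t+(I-\Pi_t)\gamma_t=\sqrt d\,a_t+\gamma_t+E_t.$$

Here the $\gamma_t$ are independent standard Gaussians, completed by independent noise on the range of $\Pi_t$, and $E_t=(\chi_t-\sqrt d)a_t-\Pi_t\gamma_t$. Put $\Gamma_t=S^{1/2}\gamma_t$.

Let $U,\mathsf a,\gamma,E$ be the matrices of the first $t$ such vectors. Since $\mathbb E\|E_t\|^2=O(t)$, Markov's inequality gives $\|E\|\le Lt^2$ and $|\chi_t-\sqrt d|\le Lt^2$ for all $t\le\log^2d$, with the stated probability.

The vector $Z'^\top\tilde g_t$ lies in the span of $v_1,\dots,v_t$. Hence $Z'Z'^\top\tilde g_t=U\hat c$ with $\hat c=U^\top\tilde g_t$. In particular, the next input depends only on revealed quantities.

Put $b=\hat c-\sqrt d\,\mathsf a^\top\tilde g_t$. Its entries for $r<t$ are $\langle\gamma_r+E_r,\tilde g_t\rangle$, and its last entry is $(\chi_t-\sqrt d)\langle a_t,\tilde g_t\rangle$. So $\|b\|\le|g_t|(\Omega_t+2Lt^2)$, and

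$$Z'Z'^\top\tilde g_t-d\tilde g_t=\gamma\hat c+\sqrt d\,\mathsf ab+E\hat c,\qquad\|\hat c\|=(1+O(d^{-1/4}))\sqrt d\,|g_t|.$$

Finally, $\|\mathsf X^\top g_t\|^2=\langle h,g_t\rangle^2+\|\hat c\|^2$. Take $(\mu_t,c_t)=(\langle h,g_t\rangle,\hat c)/\|\mathsf X^\top g_t\|$. The error bounds follow because the context rows of $S^{1/2}$ have operator norm at most $\sqrt{1+\tau}$ and its query row has norm one. ∎

### D.2 Uniform estimates

We work on $\mathcal E$, where $\|A\|_{\rm op}\le1$. We also assume the $O_P$ bounds of Lemmas 2 and 4 with an extra factor $\log d$. These events have probability $1-o(1)$.

Since $\operatorname{tr}(AK)=0$, Chebyshev's inequality gives, with probability $1-O(1/L)$ and for all $r,r'\le\log^2d$,

$$\begin{gathered}\|Ah\|\le Ln_2,\qquad\|A\Gamma_r\|,\ |h^\top A\Gamma_r|\le Lrn_2,\qquad|\Gamma_r^\top A\Gamma_{r'}|\le Lrr'n_2,\\ \langle A\Gamma_r,A\Gamma_{r'}\rangle=\mathbf 1_{r=r'}(1+o(1))n_2^2+\tilde O(n_2).\end{gathered} \tag{16}$$

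Let $\phi(\xi)_i=\sqrt k\,\zeta_k(y_i)H_{k-1}(\xi_i)$, with $\xi_i$ first clipped to $[-\log^2d,\log^2d]$. This map is $\tilde O(1)$-Lipschitz. For a unit vector $(\mu,c)$, let $\xi^0=\mu h+\sum_{r\le\log^2d}c_r\Gamma_r$. With probability $1-O(1/\log d)$, no such $\xi^0$ is clipped and, uniformly in $(\mu,c)$,

$$\begin{gathered}\langle h,\phi(\xi^0)\rangle=d\theta_k\mu^{k-1}+\tilde O(\sqrt\ell),\qquad\langle\Gamma_r,\phi(\xi^0)\rangle=\tilde O(\sqrt\ell),\\ \|\phi(\xi^0)\|^2=\ell\,\beta(\mu)+\tilde O(\sqrt\ell).\end{gathered} \tag{17}$$

Here $\beta(\mu)=k\,\mathbb E[\zeta_k(y_i)^2H_{k-1}(\xi_i^0)^2]$ is continuous and positive on $[-1,1]$, with $\beta(0)=k\lambda_k^2$.

To prove (17), consider the unclipped sums. Their means follow from $\mathbb E[H_j(\xi_i^0)\mid h]=\mu^jH_j(h_i)$, the Hermite recurrence, Gaussian integration by parts and $\zeta_{k-2}=0$. Their variances are $O(\ell)$ by Lemma 1(a).

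Each centered sum is a polynomial $Q$ of bounded degree in $(\mu,c)$. On the sphere these polynomials form a rotation-invariant space of dimension $\tilde O(1)$. Its reproducing kernel is constant on the diagonal, so $\sup Q^2\le\tilde O(1)\int Q^2$ for the uniform probability measure. Markov's inequality gives the uniform bounds.

### D.3 Reaching a polynomially small correlation

Put $\bar z=d^{-\epsilon/(2k)}$. A run *stops* at the first $t$ with $\|\mathsf X^\top g_t\|^2\ge(1+\bar z)\,d\,|g_t|^2$. By Lemma 6, $\mu_t^2\le2\bar z$ before stopping and $\mu_t^2\ge\bar z/2$ at stopping. We construct a run that stops with $\|e_t\|\lessapprox1$.

**Case 1: $\theta_2\ge1+\delta/2$.** Let $i_0=\lfloor\log\log d\rfloor$. Start one run from each of the $2^{i_0}$ vectors $g_1$ with entries $\pm1$ in the first $i_0$ coordinates and zero elsewhere. In parallel, iterate $g_{t+1}=A\xi_t$ for at most $c_\delta\log d$ steps, where $c_\delta$ is a large constant.

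Here $n_2\ge\sqrt d$. By (16), the vectors $A\Gamma_r/n_2$ have Gram matrix $I+o(1)$ in operator norm. Suppose a run has not stopped at $t$ and $\|e_t\|\lessapprox1$. Then $|g_{t+1}|=(1+o(1))n_2$. Bessel's inequality for the term $Ae_t$, and (16) for the other terms, give

$$\Omega_{t+1}\le(1+o(1))\|e_t\|+O(Lt^3).$$

By Lemma 6 and induction,

$$\|e_t\|=O\big(Lt^4(1+o(1))^t\big)\lessapprox1. \tag{18}$$

Take $L=\log d$. Since $2^{i_0}=o(\log d)$, Lemma 6 and (16)–(18) hold for all runs simultaneously with probability $1-o(1)$.

To show that some run stops, consider the one whose signs match $h_1,\dots,h_{i_0}$. Its input is a function of $h$, so we may apply the same estimates to it with $L=i_0^{1/8}$. Put $b_t=\sqrt d\,\mu_t/\sqrt{1-\mu_t^2}$. With probability $1-o(1)$, we have $b_1\ge\sqrt{i_0}/3$. Before stopping, Lemma 2 and (16) give

$$\langle h,g_{t+1}\rangle=(1+o(1))\mu_tn_2^2+O\big(Ln_2(t^2+\|e_t\|)\big).$$

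Fix $1<a<\sqrt{1+\delta/2}$. While $b_t\ge0$, it follows that $b_{t+1}\ge ab_t-O(L^2a^{t/2})$. Since $L^2=o(b_1)$, induction gives $b_t\ge a^{t-1}b_1/2$. This run therefore stops within $O(\log d)$ steps. The algorithm continues with any run that stops.

**Case 2: $\theta_2<1+\delta/2$.** The second term of $\Psi$ is now at least $\delta/2$. Hence $\theta_1\ge c\,\theta_k^{-1/(k-2)}$ for some constant $c>0$, and $n_1^2\ge\sqrt d$ for large $d$. Set $z_0=0$, $\xi_0=0$ and

$$z_{t+1}=\frac{\mathcal F(z_t)}{1+\delta/2},\qquad g_{t+1}=\hat\kappa+z_t^{1/2}A\xi_t+z_t^{(k-1)/2}\phi(\xi_t).$$

In this schedule, $\theta_1$ may be replaced by the computable number $\|\hat\kappa\|^2/d=(1+o(1))\theta_1$.

Since $\Psi\ge1+\delta$, the sequence $z_t$ grows at least geometrically. So $x_t=(\theta_k/(1+\delta/2))^{1/(k-2)}z_t$ exceeds $2$ after $O(1)$ steps. As $x_{t+1}\ge x_t^{k-1}$, we reach $z_t>1$ within $O(\log\log d)$ steps.

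We prove by induction that $\mu_t\ge\sqrt{z_t}$ before stopping, and that

$$\|e_{t+1}\|\le\tilde O(1)\,(1+\|e_t\|). \tag{19}$$

The run must then stop within $O(\log\log d)$ steps, and (19) gives $\|e_t\|\lessapprox1$ throughout.

Put $N^2=d\mathcal F(z_t)=n_1^2+z_tn_2^2+z_t^{k-1}d\theta_k\ge\sqrt d$. By (4) and (6), given $y$ the variable $\langle h,\hat\kappa\rangle$ has mean $\hat\kappa^\top K\kappa_1$ and variance $\tilde O(n_1^2)$. So with probability $1-o(1)$ it equals $(1+o(1))n_1^2$, and also $\langle\Gamma_r,\hat\kappa\rangle=\tilde O(n_1)$ for all $r\le\log^2d$.

Combine these facts with Lemma 2, (16), (17) and the Lipschitz bound on $\phi$. Using $\mu_t\ge\sqrt{z_t}$, we obtain

$$\langle h,g_{t+1}\rangle\ge(1-o(1))N^2,\qquad|\langle\Gamma_r,g_{t+1}\rangle|\le\tilde O(N)(1+\|e_t\|). \tag{20}$$

Next we show that $|g_{t+1}|=(1+o(1))N$. This is clear for $t=0$. For $t\ge1$, put $\Gamma=\sum_rc_{tr}\Gamma_r/\|c_t\|$. Since $\mu_t^2\le2\bar z$ and $\|e_t\|\lessapprox1$, replacing $\xi_t$ by $\Gamma$ changes $g_{t+1}$ by $o(N)$. The squared norms of its three terms then sum to $(1+o(1))N^2$, by (16) and (17).

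Given $y$ and a fixed coefficient vector, the vectors $\hat\kappa$, $A\Gamma$ and the unclipped $\phi(\Gamma)$ have distinct Hermite degrees $0$, $1$ and $k-1$. Their cross products therefore have mean zero. The Poincaré inequality and Lemma 1(a) give

$$\langle\hat\kappa,A\Gamma\rangle=\tilde O(n_1),\qquad\langle\hat\kappa,\phi(\Gamma)\rangle=\tilde O(n_1),\qquad\langle A\Gamma,\phi(\Gamma)\rangle=\tilde O(n_2).$$

These bounds are uniform in the coefficients by the argument for (17). With their weights, the cross terms total $\tilde O(N)$, which proves the norm estimate.

Lemma 6 and (20) now give (19) and

$$\frac{\mu_{t+1}}{\sqrt{1-\mu_{t+1}^2}}\ge(1-o(1))\sqrt{\mathcal F(z_t)}.$$

So either the run stops at $t+1$ or $\mu_{t+1}\ge\sqrt{z_{t+1}}$. This completes the induction.

### D.4 The last round

After stopping, take $g=\phi(\xi_t)$. By (17) and $\|e_t\|\lessapprox1$, we have $|g|\asymp\sqrt\ell$, $\Omega_{t+1}\lessapprox1$ and $|\langle h,g\rangle|\ge c\,\ell\,\bar z^{(k-1)/2}$. Lemma 6 gives

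$$1-\mu_{t+1}^2=O\big(1/(\alpha\bar z^{k-1})\big)=O(d^{-\epsilon/2}).$$

Thus $\xi=\operatorname{Att}(g)$ satisfies $\|\xi\mp h\|_\infty\lessapprox d^{-\epsilon/4}$ for one of the two signs, including at the query.

If $\lambda_j>0$ for some odd $j$, then $\sum_i\zeta_j(y_i)H_j(\xi_i)=\pm(\lambda_j^2+o(1))\ell$ identifies the sign. Otherwise all odd Hermite coefficients of $\sigma$ vanish, so $\sigma$ is even almost everywhere and the sign is irrelevant.

Output $\sigma(\pm\xi_q)$, or zero if no run stops. Since $\sigma$ is bounded and almost everywhere continuous, the output differs from $\sigma(h_q)$ by $o(1)$ in $L^2$. Its risk is $\rho+o(1)$. ∎
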